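# Size-Weighted Treatment Effects in Cluster Randomized Experiments with Unobserved Cluster Sizes

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper asks what can be learned about the size-weighted average treatment effect when cluster sizes are non-ignorable and never recorded. Each of $G$ clusters is surveyed twice, by independent simple random samples of $m$ units, and the overlap between the samples is observed. Outcomes lie in $[0,1]$. Sizes are at most a known $\bar N$ and have mean at least $\bar N/\kappa$, for a fixed $\kappa>1$. We find an explicit critical size $N^*(G,m)$ such that, as $G,m,\bar N\to\infty$, the minimax absolute error lies between $1-1/\kappa$ and $1$ times $\operatorname{sech}\sqrt{N^*/\bar N}$, up to $o(1)$. The critical size is asymptotic to $4m^2\log G$ when $\log G=o(m)$. It stops growing at $64m^3/27$, where the obstacle becomes identification. Uniformly consistent estimation is thus possible exactly when $m$ is of larger order than both $(\bar N/\log G)^{1/2}$ and $\bar N^{1/3}$. When $m=o(\bar N)$, we also locate the threshold for root-$G$ estimation at $m$ of order $(\bar N\log G)^{1/2}$.

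## 1 Introduction

When treatment is assigned to clusters and its effect varies with their size, the average effect across clusters differs from the average effect across individuals. Bugni, Canay, Shaikh and Tabord-Meehan (2022), henceforth BCST, develop inference for both parameters in a framework where sizes are random and only some units in each cluster are sampled. As they note in their Remark 3.3, their estimator of the second, size-weighted, parameter requires the size of every cluster. Wang, Park, Small and Li (2022) state that this parameter is generally not identified when the sizes are unknown. We ask whether the second stage of sampling can itself supply the missing information.

To fix ideas, suppose that each clinic in a trial releases a random sample of $m$ anonymized patient records at baseline and a fresh sample at endline, but no patient count. A patient in a small clinic is more likely to appear twice, so the overlap is informative about size. Estimating the size $N$ of a single clinic in this way takes $m\gg\sqrt N$. The size-weighted effect, however, is one number pooled over many clinics, and it may be learnable even when almost no clinic shows any overlap.

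We determine how far pooling goes. Suppose that outcomes lie in $[0,1]$ and that sizes are at most a known $\bar N$, with mean at least $\bar N/\kappa$. As $G,m,\bar N\to\infty$, the minimax error equals $\operatorname{sech}\sqrt{N^*/\bar N}$ up to a factor $1-1/\kappa$ and an additive $o(1)$. We obtain the critical size $N^*$, including its leading constant, for every relative growth rate of $G$ and $m$. When $N^*$ and $\bar N$ are comparable, the upper bound is attained by a shrunken version of the BCST estimator whose weights solve a linear program.

The results describe three scales for $\bar N$.

- Up to order $m^2/\log G$, not knowing the sizes costs nothing at the root-$G$ rate.
- Below order $m^2\min\{m,\log G\}$, uniformly consistent estimation remains possible.
- Beyond order $m^3$, some populations with opposite effects generate identical data, however many clusters are observed.

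Estimating one population size from two samples is classical (Chapman, 1951). Our problem is closer to estimating functionals of mixtures. Wu and Yang (2019) show that pooling over many Poisson counts gains a logarithmic factor in support size estimation. Tian, Kong and Valiant (2017) and Vinayak, Kong, Valiant and Kakade (2019) obtain rates for binomial mixtures, with a change of regime when the number of trials is logarithmic in the number of units. Lee and Kennedy (2026) treat smooth mixing densities. These papers concern a continuous latent parameter. Here the latent parameter is an integer, the likelihood is rational in it, and integrality affects the leading constant. A cube root with a similar origin appears in quantum query complexity (Zhandry, 2012; Aaronson, Kothari, Kretschmer and Thaler, 2020). We know of no earlier minimax analysis of the present problem.

Our lower bounds use the duality between two-point bounds and linear estimators of Donoho and Liu (1991) and Polyanskiy and Wu (2019). The main tool for evaluating them is an identity showing that the hypergeometric distribution, as a function of the population size, intertwines two difference operators with the same cubic coefficient. We have not found this identity in the literature. It plays the role of the commuting operator of Slepian and Pollak (1961), and Miclo and Patie (2019) give an analogue for the Poisson distribution.

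Section 2 sets out the model, and Section 3 states the results. All proofs are in the Appendix.

## 2 Setup and Notation

### 2.1 Notation and Sampling Framework

We follow the notation of BCST. Cluster $g\in\{1,\dots,G\}$ has size $N_g$, covariates $Z_g$, treatment $A_g\in\{0,1\}$ and potential outcomes $Y_{i,g}(a)$. Realized outcomes are $Y_{i,g}=Y_{i,g}(A_g)$. Throughout, $\kappa>1$ is fixed and $\bar N$ is a known integer.

**Assumption 2.1.** The vectors $((Y_{i,g}(1),Y_{i,g}(0):i\le N_g),Z_g,N_g)$ are i.i.d. Their distribution $Q$ belongs to the class $\mathbf Q$ of all distributions with
$$0\le Y_{i,g}(a)\le1,\qquad 1\le N_g\le\bar N,\qquad E[N_g]\ge\bar N/\kappa .$$

Dependence within clusters, and between outcomes and sizes, is unrestricted. The bound on the mean prevents the parameter from being driven by clusters too rare to be sampled.

**Assumption 2.2.** Given all cluster characteristics, the sets $\mathcal M_g,\mathcal M_g'$, $g\le G$, are independent and uniform over subsets of $\{1,\dots,N_g\}$ of size $\min\{m,N_g\}$. The researcher observes $A_g$, $Z_g$ and, for each unit in $\mathcal M_g\cup\mathcal M_g'$, its outcome and which samples contain it. Neither $N_g$ nor the labels $i$ are observed.

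Our estimators use outcomes from $\mathcal M_g$ only, so $\mathcal M'_g$ may be a baseline survey. Let $\bar Y_g$ be the mean outcome in $\mathcal M_g$, and let $K_g=|\mathcal M_g\cap\mathcal M_g'|$. A cluster with $N_g<m$ reveals its size. Given $N_g=N\ge m$, the overlap has distribution
$$P_N(k)=\binom mk\binom{N-m}{m-k}\Big/\binom Nm,\qquad 0\le k\le m .$$
We write $Pf(N)=\sum_kP_N(k)f(k)$.

Strata $S_g=S(Z_g)$ take values in a fixed finite set. For a target share $\pi\in(0,1)$, let $D_G(s)=\sum_g(A_g-\pi)1\{S_g=s\}$.

**Assumption 2.3.** Given $S^{(G)}=(S_g:g\le G)$, the assignments have a known distribution and are independent of all cluster characteristics and samples. For each $s$, $E[|D_G(s)|\mid S^{(G)}]=o(G)$ uniformly in $S^{(G)}$.

Bernoulli assignment and stratified block randomization both satisfy this assumption.

### 2.2 Parameter of Interest

The size-weighted cluster-level average treatment effect is
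$$\theta_2(Q)=\frac1{E[N_g]}E\Big[\sum_{i\le N_g}\big(Y_{i,g}(1)-Y_{i,g}(0)\big)\Big]\in[-1,1].$$
We measure the difficulty of estimating it by
$$\mathcal R(G,m,\bar N)=\inf_{\hat\theta}\sup_{Q\in\mathbf Q}E_Q|\hat\theta-\theta_2(Q)| .$$
We measure its lack of identification by $\mathcal D(m,\bar N)$, the supremum of $|\theta_2(Q)-\theta_2(Q')|/2$ over pairs in $\mathbf Q$ that generate the same distribution of the data for every $G$.

**Example 2.1.** Let $m=1$, and let clinics have $10$, $20$ or $40$ patients with probabilities $1/6$, $1/2$ and $1/3$. Under $Q$, every patient has $(Y(1),Y(0))=(1,0)$ in the smallest and largest clinics and $(0,1)$ in the others. Under $Q'$, the pattern is reversed. Each of the two groups of clinics has probability $1/2$, and in each the chance of drawing the same patient twice is $1/20$. The data therefore cannot distinguish $Q$ from $Q'$. Yet $\theta_2(Q)=1/5$ and $\theta_2(Q')=-1/5$.

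## 3 Main Results

### 3.1 The Critical Cluster Size

Let $\phi(x)=x(1-x)^2$, which increases on $[0,1/3]$, and define
$$H(\xi)=4\int_0^\xi\operatorname{arccosh}\sqrt{\phi(\xi)/\phi(x)}\,dx,\qquad 0<\xi\le1/3 .$$
This function is continuous and strictly increasing. Lemma A.1 shows that $H(\xi)\sim4\xi$ at zero and that $H(1/3)=4\log\frac{2+\sqrt3}3\approx0.873$. For $G\ge2$, let $\xi$ solve $H(\xi)=\min\{m^{-1}\log G,\,H(1/3)\}$, and set
$$N^*(G,m)=16\,m^3\,\xi(1-\xi)^2 .$$
Then $N^*\asymp m^2\min\{m,\log G\}$. At the two extremes,
$$N^*\sim4m^2\log G\ \text{ if }\log G=o(m),\qquad N^*=\tfrac{64}{27}m^3\ \text{ if }G\ge\Big(\tfrac{2+\sqrt3}3\Big)^{4m}\approx2.395^m .$$

**Theorem 3.1.** *Under Assumptions 2.1–2.3, if $G,m,\bar N\to\infty$ and $N^*/\bar N\to t^2$ with $t\in[0,\infty]$, then*
$$(1-1/\kappa)\operatorname{sech}t\le\liminf\mathcal R\le\limsup\mathcal R\le\operatorname{sech}t .$$
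*In particular, when $G,m,\bar N\to\infty$, we have $\mathcal R\to0$ if and only if $m^2\min\{m,\log G\}/\bar N\to\infty$.*

**Remark 3.1.** A diagonal argument shows that $\mathcal R\to\operatorname{sech}t$ if $\kappa$ grows slowly enough. For fixed $\kappa$, we do not close the factor $1-1/\kappa$.

**Remark 3.2.** The hyperbolic secant has an informal explanation. Put $z=\sqrt{\bar N/N-1}$. In the limit, the functions of $N$ whose averages can be estimated are those with frequencies at most $t$ in $z$. For an estimable proxy for $N$, the relative error is such a function, and it equals one at $N=\infty$, that is, at $z=i$. The smallest such error on the real line is $\cos(tz)/\cosh t$.

### 3.2 Estimation and Inference

Given $w:\{0,\dots,m\}\to\mathbb R$, let $W_g=w(K_g)$ if $|\mathcal M_g|=m$, and let $W_g=|\mathcal M_g|$ otherwise. Define
$$\hat\theta^w_G=\frac{\sum_gW_g\bar Y_gA_g}{\sum_gW_gA_g}-\frac{\sum_gW_g\bar Y_g(1-A_g)}{\sum_gW_g(1-A_g)},$$
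with value zero if a denominator vanishes. Replacing $W_g$ by $N_g$ gives the BCST estimator $\hat\theta_{2,G}$, which is infeasible here.

Let $\epsilon_G=\operatorname{sech}\sqrt{N^*/\bar N}$, and let $(w^*,\eta^*)$ minimize $\eta$ subject to
$$\max_k|w(k)|\le\eta\bar N\sqrt G,\qquad |Pw(N)-N|\le\epsilon_GN+\eta\bar N\quad(m\le N\le\bar N).\tag{1}$$
This is a linear program that does not involve the data. Our estimator $\tilde\theta_G$ is $(1-\epsilon_G^2)\hat\theta_G^{w^*}$, truncated to $[-1,1]$.

**Theorem 3.2.** *Suppose that the conditions of Theorem 3.1 hold with $0<t<\infty$.*

*(a) For every $\eta>0$, $\ \inf_{Q\in\mathbf Q}\Pr\{|\tilde\theta_G-\theta_2|\le\epsilon_G+\eta\}\to1$.*

*(b) Let $C_G$ be intervals with $\liminf\inf_{Q\in\mathbf Q}\Pr\{\theta_2\in C_G\}\ge1-\alpha$. For every $\rho<(1-1/\kappa)\operatorname{sech}t$,*
$$\liminf\sup_{Q\in\mathbf Q}\Pr\{\operatorname{length}(C_G)\ge2\rho\}\ge1-2\alpha .$$

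The interval in part (a) thus has nearly the smallest possible worst-case length when $\kappa$ is large.

### 3.3 Identification

The critical size stops growing in $G$ because it reaches the limit set by identification.

**Theorem 3.3.** *Under Assumptions 2.1–2.3, if $m,\bar N\to\infty$ and $64m^3/(27\bar N)\to t^2$ with $t\in[0,\infty]$, then*
$$(1-1/\kappa)\operatorname{sech}t\le\liminf\mathcal D\le\limsup\mathcal D\le\operatorname{sech}t .$$

### 3.4 Root-$G$ Estimation

The conventional estimator of a population size is that of Chapman (1951),
$$w^C(k)=\frac{(m+1)^2}{k+1}-1 .$$
With samples somewhat larger than $\sqrt{\bar N}$, it can replace $N_g$ at no first-order cost.

**Theorem 3.4.** *Suppose that Assumptions 2.1–2.3 hold and $G,\bar N\to\infty$.*

*(a) If $m^2/\bar N-\frac12\log G\to\infty$, then $\sqrt G(\hat\theta^{w^C}_G-\hat\theta_{2,G})\to0$ in probability, uniformly over $\mathbf Q$.*

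*(b) If $m^2/\bar N=o(\log G)$ and $m=o(\bar N)$, then $\sqrt G\,\mathcal R\to\infty$.*

**Remark 3.3.** When all sizes are of order $\bar N\gg m^2$, almost every cluster has $K_g=0$. Chapman's weights are then nearly constant, and $\hat\theta_G^{w^C}$ estimates the equally-weighted effect. Theorem 3.1 shows that $\theta_2$ can still be recovered as long as $\bar N=o(N^*)$.

**Remark 3.4.** Our lower bounds concern fixed sample sizes. They do not apply if sampling continues until a recapture occurs, as in Bailey (1951), or if $Z_g$ is assumed to predict size. Theorems 3.1 and 3.2 require $\min\{m,\log G\}\to\infty$, so their approximations may be rough in practice. We make no finite-sample claims about them.

## A Appendix

We write $(x)_j=x(x-1)\cdots(x-j+1)$ and $n=N/\bar N$. Forward differences are denoted by $\Delta$, and centered second differences by $\Delta^2$. Constants $C$ may change from line to line and do not depend on $G$, $m$, $\bar N$ or $Q$.

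### A.1 Auxiliary Results

**Lemma A.1.** *The ratio $H(\xi)/\xi$ extends to a positive continuous function on $[0,1/3]$ with value $4$ at zero. Also, $H(1/3)=4\log\frac{2+\sqrt3}3$.*

*Proof.* We have
$$\frac{H(\xi)}\xi=4\int_0^1\operatorname{arccosh}\frac{1-\xi}{\sqrt y\,(1-\xi y)}\,dy,\qquad \int_0^1\operatorname{arccosh}(y^{-1/2})\,dy=1 .$$
Dominated convergence gives the first claim. For the second, integrate by parts and use $4/27-\phi(x)=(1/3-x)^2(4/3-x)$:
$$H(1/3)=\frac4{\sqrt3}\int_0^{1/3}\frac{dx}{(1-x)\sqrt{4/3-x}}=4\log\frac{2+\sqrt3}3 .\qquad∎$$

Let $b(x)=(x+1)(x-m)^2$. Define two operators and two weights by
$$\mathcal Af(k)=-(m-k)^2\big[(k+2)f(k+1)-2(k+1)f(k)+kf(k-1)\big]\quad(0\le k\le m),$$
$$\mathcal BF(N)=-b(N)\Delta^2F(N)\quad(N>m),$$
$$\mu(k)=\frac{m^2(k+1)}{(m-k)^2}\ge1\quad(k<m),\qquad\Pi(N)=\frac{m^2(m+1)^2}{b(N)}\quad(N>m).$$

**Lemma A.2.**

*(a) $P\mathcal Af=\mathcal BPf$ for $N>m$.*

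*(b) $\sum_{N>m}\Pi(N)P_N(k)=\mu(k)$ for $k<m$.*

*(c) If $h(0)=0$ and $w(k)=(2m-k)h(k)+(m-k)^2h(k+1)/(k+1)$, then $Pw(N)=N\cdot Ph(N)$.*

*Proof.* (a) The functions $e_j(k)=(k)_j/(m)_j^2$, $0\le j\le m$, form a basis. The hypergeometric factorial moments give $Pe_j=E_j:=1/(N)_j$. Direct computation yields
$$-\mathcal A(k)_j=j(j+1)(m-k)^2(k)_{j-1},\qquad-\mathcal BE_j=j(j+1)\frac{(N-m)^2}{N-j}E_j .$$
In the first formula, put $x=k-j+1$ and write
$$(m-k)^2=(m-j+1)^2-(2m-2j+1)x+x(x-1).$$
In the second, put $x=N-j$ and write
$$(N-m)^2/x=(x+1)-(2m-2j+1)+(m-j)^2/x .$$
We obtain
$$-\mathcal Ae_j=j(j+1)\big[e_{j-1}-(2m-2j+1)e_j+(m-j)^2e_{j+1}\big],\tag{2}$$
and the same identity with $(\mathcal B,E_j)$ in place of $(\mathcal A,e_j)$.

(b) With $u=N-2m+k$,
$$P_N(k)=\frac{m!^2\,(N-m)!^2}{N!\,k!\,(m-k)!^2\,u!},\tag{3}$$
which is zero for $u<0$. Gauss's summation theorem gives
$$\sum_{u\ge0}\frac{\Gamma(u+m-k)^2}{\Gamma(u+2m-k+2)\,u!}=\frac{\Gamma(m-k)^2\,\Gamma(k+2)}{\Gamma(m+2)^2}.$$
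Multiply by $m^2(m+1)^2m!^2/(k!(m-k)!^2)$.

(c) By (3), $(k+1)(N-2m+k+1)P_N(k+1)=(m-k)^2P_N(k)$. Multiply by $h(k+1)/(k+1)$ and sum over $k<m$. ∎

Let $\mathcal H$ be the space of functions on $\{0,\dots,m\}$ with $f(m)=0$, with the inner product of $\ell^2(\mu)$. Writing $\gamma(k)=(k+1)f(k)$ and $\gamma(-1)=0$, we have
$$(k+1)\mathcal Af=-b\,\Delta^2\gamma,\qquad\|f\|^2=m^2\sum_{k<m}\frac{\gamma(k)^2}{b(k)},\qquad\langle\mathcal Af,f\rangle=m^2\sum_{k=-1}^{m-1}(\Delta\gamma(k))^2 .\tag{4}$$
Summation by parts shows that $\mathcal A$ is symmetric on $\mathcal H$. By (4), its eigenvalues are positive and at most $4\max_{0\le k<m}b(k)\le\frac{16}{27}(m+1)^3$.

For real $\lambda$, define $f_\lambda$ recursively by $f_\lambda(0)=1$ and $\mathcal Af_\lambda(k)=\lambda f_\lambda(k)$ for $k<m$. The eigenvalues are the $\lambda$ with $f_\lambda(m)=0$, and they are simple. Sums over $\lambda$ below run over eigenvalues. Put $p_\lambda=\|f_\lambda\|^{-2}$ and $F_\lambda=Pf_\lambda$. Parseval's identity gives
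$$\sum_\lambda p_\lambda f_\lambda(k)^2=1/\mu(k)\le1\qquad(k<m).\tag{5}$$

**Lemma A.3.** *Let $1\le k\le m/3$. Then $f_\lambda(k)=\prod_{i=1}^k(1-\lambda/\zeta_i)$ for some $\zeta_i\in(0,4b(k-1)]$. For $\lambda\ge4b(k-1)$,*
$$\frac{e^{\Sigma_k(\lambda)}}{k+1}\le|f_\lambda(k)|\le e^{\Sigma_k(\lambda)},\qquad\text{where }\ \Sigma_k(\lambda)=\sum_{i<k}\eta_i,\quad\eta_i=2\operatorname{arccosh}\sqrt{\frac\lambda{4b(i)}} .$$

*Proof.* The value $f_\lambda(k)$ is a polynomial of degree $k$ in $\lambda$. Its roots are the eigenvalues of the compression of $\mathcal A$ to $\{0,\dots,k-1\}$. Since $b$ increases on this set, (4) gives the first claim.

The sequence $g(i)=(-1)^i(i+1)f_\lambda(i)$ satisfies
$$g(i+1)+g(i-1)=2\cosh(\eta_i)g(i),\qquad g(-1)=0,\quad g(0)=1 .$$
Since $\eta_i$ decreases, induction gives $g(i+1)\ge e^{\eta_i}g(i)$. This is the lower bound.

Next let $d_i=g(i+1)-e^{-\eta_i}g(i)$. Then $d_0=e^{\eta_0}$ and
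$$d_i=e^{\eta_i}\big(g(i)-e^{-\eta_i}g(i-1)\big)\le e^{\eta_i}d_{i-1}.$$
Hence $g(i+1)\le g(i)+e^{\Sigma_{i+1}(\lambda)}$, and so $g(k)\le(k+1)e^{\Sigma_k(\lambda)}$. ∎

Let $\mathcal J(x)=\sum_{j\ge0}(-x)^j/(j!(j+1)!)$. For $y\in\mathbb R^4$, $\mathcal J(\sigma^2|y|^2/4)$ is the average of $e^{i\,v\cdot y}$ over the sphere $|v|=\sigma$. In particular, $|\mathcal J|\le1$ on $[0,\infty)$.

**Lemma A.4.** *Let $\lambda$ be an eigenvalue.*

*(a) The $F_\lambda$ are orthogonal in $\ell^2(\Pi)$.*

*(b) $|F_\lambda(N)-1|\le\sqrt{\lambda/N}$ for $N\ge2m$, and $|F_\lambda(N)-1|\le\sqrt{2\lambda}$ for $N\ge m$.*

*(c) The rational function $F_\lambda$ satisfies $|F_\lambda(\zeta)|\le4\exp\{(2+o(1))\sqrt{\lambda/|\zeta|}\}$ for complex $\zeta$ as $m/|\zeta|\to0$, uniformly in $\lambda$.*

*(d) If $m\to\infty$, $m/\bar N\to0$ and $\lambda/\bar N\to\sigma^2/4$, then $F_\lambda(N)-\mathcal J(\sigma^2/4n)\to0$ uniformly over $n\ge\eta$, for each $\eta>0$.*

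*Proof.* Write $f_\lambda=\sum_jy_je_j$, so that $y_0=1$ and $F_\lambda(\zeta)=\sum_jy_j/(\zeta)_j$. Thus $F_\lambda(\infty)=1$ and $\Delta F_\lambda(N)=O(N^{-2})$. Also $F_\lambda(m)=f_\lambda(m)=0$, and $\mathcal BF_\lambda=\lambda F_\lambda$ by Lemma A.2(a). Summation by parts gives (a).

For (b), we use an energy argument of Sonine–Pólya type. Let $F=F_\lambda$ and
$$\mathcal E_N=b(N)(\Delta F(N))^2+\lambda F(N)F(N+1).$$
Multiplying the eigenvalue equation by $F(N+1)-F(N-1)$ gives
$$\mathcal E_N-\mathcal E_{N-1}=\Delta b(N-1)\,(\Delta F(N-1))^2 .$$
Since $\mathcal E_m=0$ and $\mathcal E_N\to\lambda$, it follows that $\sum_{N\ge m}\Delta b(N)(\Delta F(N))^2=\lambda$. Now $\Delta b(N)\ge(N+1)(2N-2m+1)$, so Cauchy–Schwarz gives
$$|F(N)-1|^2\le\lambda\sum_{j\ge N}\frac1{(j+1)(2j-2m+1)} .$$
The sum is at most $1/N$ for $N\ge2m$, and at most $2$ for $N\ge m$.

By (2), for $j<m$,
$$(j+1)(j+2)y_{j+1}=\big[j(j+1)(2m-2j+1)-\lambda\big]y_j-(j-1)j(m-j+1)^2y_{j-1}.\tag{6}$$
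Induction gives $|y_j|\le\prod_{i=1}^j(\lambda/i^2+3m)$. Put $x=\sqrt{\lambda/(|\zeta|-m)}$ and $\varepsilon=\sqrt{3m/(|\zeta|-m)}$. For $\varepsilon\le1/2$, the binomial series gives
$$|F_\lambda(\zeta)|\le\Big(\sum_{j\ge0}\prod_{i=1}^j(x/i+\varepsilon)\Big)^2=(1-\varepsilon)^{-2(x/\varepsilon+1)},$$
which proves (c). In the setting of (d), (6) gives $y_j/\bar N^j\to(-\sigma^2/4)^j/(j!(j+1)!)$ for each $j$. The bound on $|y_j|$ justifies passing to the limit in the sum. ∎

Call a sequence of values of $(G,m,\bar N)$ *critical* if $G,m\to\infty$ and $N^*/\bar N\to t^2\in(0,\infty)$. By a subsequence argument, we may assume in the proofs that $\xi\to\xi_0\in[0,1/3]$. Put $L=m\xi$. Then
$$L\asymp\min\{m,\log G\}\to\infty,\qquad\bar N\asymp m^2L .$$
The function $\psi(y)=y(1-\xi_0y)^2/(1-\xi_0)^2$ increases from $0$ to $1$ on $[0,1]$. Define
$$I(s,v)=4\int_0^v\operatorname{arccosh}\sqrt{s/\psi(y)}\,dy .$$
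If $k\le L$, $k/L\to v\in(0,1]$ and $s>\psi(v)$, then
$$\frac{4b(k)}{N^*/4}\to\psi(v),\qquad\frac{2\,\Sigma_k(sN^*/4)}L\to I(s,v).\tag{7}$$
The second limit follows by dominated convergence, since $\eta_i\le C+\log(L/(i+1))$. Both limits persist if $b$ is defined using any $\tilde m\sim m$ in place of $m$. Finally, the definition of $\xi$ gives
$$\log G\ge mH(\xi)=(I(1,1)+o(1))L,\quad\text{with equality if }\xi<1/3 .\tag{8}$$

**Lemma A.5.** *Along a critical sequence, the value $\eta^*$ of program (1) tends to zero.*

*Proof.* **Step 1.** Fix $\sigma\in(0,t)$. We construct $f^\sigma$ such that
$$f^\sigma(0)=1,\qquad\max_k f^\sigma(k)^2=o(G),\qquad\max_{m\le N\le\bar N}n\,\big|Pf^\sigma(N)-\mathcal J(\sigma^2/4n)\big|\to0 .\tag{9}$$

Let $\lambda_0=\sigma^2\bar N/4$, $v=\psi^{-1}(\sigma^2/t^2)<1$ and $T=\{k:|k-vL|\le\sqrt L\}$. By (7), $4b(k)\sim\lambda_0$ uniformly on $T$ and its two neighbors. Define $u\in\mathcal H$ by $(k+1)u(k)=(-1)^k1\{k\in T\}$. By (4), $\mathcal Au=4bu$ except at four boundary points. Since $|T|\to\infty$, we get $\|\mathcal Au-\lambda_0u\|\le\varepsilon\lambda_0\|u\|$ for some $\varepsilon\to0$.

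Let $\mathcal I$ be the set of eigenvalues within $2\varepsilon\lambda_0$ of $\lambda_0$, and let $p=\sum_{\lambda\in\mathcal I}p_\lambda$. The spectral theorem and Cauchy–Schwarz give
$$\tfrac34\|u\|^2\le\sum_{\lambda\in\mathcal I}p_\lambda\langle u,f_\lambda\rangle^2\le p\,\|u\|^2\max_{\lambda\in\mathcal I}\sum_{k\in T}\mu(k)f_\lambda(k)^2 .$$
For $k\in T$, the roots $\zeta_i$ of Lemma A.3 are at most $(1+o(1))\lambda_0$. Since $\lambda_0/(N^*/4)\to\sigma^2/t^2<1$, eventually $|\lambda-\zeta_i|\le N^*/4-\zeta_i$ for all $\lambda\in\mathcal I$. Hence $|f_\lambda(k)|\le|f_{N^*/4}(k)|$. By Lemma A.3, (7) and (8),
$$1/p\le CL^2\exp\{(I(1,v)+o(1))L\}=o(G),$$
because $I(1,v)<I(1,1)$.

Set $f^\sigma=p^{-1}\sum_{\lambda\in\mathcal I}p_\lambda f_\lambda$. Then $f^\sigma(0)=1$ and $\max(f^\sigma)^2\le\|f^\sigma\|^2=1/p$. Moreover, $Pf^\sigma$ is a convex combination of the $F_\lambda$ with $\lambda\in\mathcal I$. For $n\ge\eta$, the last claim in (9) follows from Lemma A.4(d). For $n<\eta$, Lemma A.4(b) gives
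$$n|F_\lambda(N)-1|\le\sqrt{\lambda(N+8m^2)}\,/\bar N\le C\sqrt\eta+o(1),$$
and $n|\mathcal J-1|\le2\eta$. Letting $\eta\downarrow0$ proves (9).

**Step 2.** Fix $0<t_1<t_2<t$ and put $\delta=(t_2-t_1)/6$. Let $q(z)$ be the multiple of $\cos(t_1z)(\sin(\delta z)/\delta z)^6$ with $q(i)=1$. Then $|q|\le\operatorname{sech}t_1$ on $\mathbb R$.

Since $q$ is even, $\Phi(y)=q(\sqrt{y\cdot y-1})$ is entire on $\mathbb C^4$. It is integrable on $\mathbb R^4$. It also satisfies $|\Phi(y)|\le Ce^{t_2|\operatorname{Im}y|}$, because $|\operatorname{Im}\sqrt{y\cdot y-1}|\le1+|\operatorname{Im}y|$. By the Paley–Wiener–Schwartz theorem (Hörmander, 1983, Theorem 7.3.1), its Fourier transform is supported in the ball of radius $t_2$. That transform is real, radial and continuous, and $\Phi(0)=1$. Taking $|y|^2=1/n$, we obtain a continuous function $\varrho$ with
$$n\big[1-q(\sqrt{1/n-1})\big]=\int_0^{t_2}n\big[1-\mathcal J(\sigma^2/4n)\big]\varrho(\sigma)\,d\sigma,\qquad0<n\le1 .$$

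The integrand extends continuously to $[0,t_2]\times[0,1]$. Given $\eta>0$, some fixed Riemann sum $\sum_jr_j\,n[1-\mathcal J(\sigma_j^2/4n)]$ with $\sigma_j\in(0,t_2]$ is therefore within $\eta$ of the integral for all $n$. Apply Lemma A.2(c) to $h=\sum_jr_j(1-f^{\sigma_j})$. By (9), the resulting $w$ satisfies
$$\max|w|\le3m^2\max|h|=o(\bar N\sqrt G),\qquad|Pw(N)-N|\le N\operatorname{sech}t_1+(\eta+o(1))\bar N .$$
Thus $\limsup\eta^*\le\operatorname{sech}t_1-\operatorname{sech}t+\eta$. Let $t_1\uparrow t$ and $\eta\downarrow0$. ∎

The next lemma is the converse: no frequency above $t$ can be estimated.

**Lemma A.6.** *Along a critical sequence, let $f$ satisfy $|Pf|\le C$ and $P(f^2)\le CG$ on $\{m,\dots,\bar N\}$. Fix $t'>t$. Along a subsequence, there is an entire function $U$, real on $\mathbb R$, such that*
$$|U(z)|\le Ce^{t'|\operatorname{Im}z|},$$
*and $Pf(N)\to U(z)$ whenever $\bar N/N\to1+z^2$ with $z$ real.*

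*Proof.* **Step 1: localization.** By (3), $P_N(k)$ decreases in $N\ge m^2$ when $k\ge1$. Also $P_{\bar N}(0)\ge1-m^2/\bar N\ge1/2$ eventually. Hence $P(f^2)\le CG$ for all $N\ge m$.

Let $r=\lceil m/L\rceil+2$ and $\tilde m=m+r\sim m$. Define $\tilde f(k)=\chi(k)f(k)$ for $k\le m$ and $\tilde f(k)=0$ for $m<k\le\tilde m$, where
$$\chi(k)=\frac{(\tilde m-k)_r^2}{(\tilde m)_r^2}\le1 .$$
Let $\tilde P$ be the kernel for sample size $\tilde m$. For the rest of this proof, $b,\mu,\Pi,f_\lambda,F_\lambda$ and $p_\lambda$ also refer to sample size $\tilde m$.

By (3), for $k\le m$ and $N\ge m+2r$,
$$\tilde P_N(k)\chi(k)=\ell(N)P_{N-2r}(k),\qquad\ell(N)=\frac{(N-\tilde m)_r^2}{(N)_{2r}}\le(1-\tilde m/N)^r .$$
For smaller $N$, the left side vanishes and we set $\ell(N)=0$. Thus $F:=\tilde P\tilde f$ satisfies $F(N)=\ell(N)Pf(N-2r)$. In particular, $|F(N)|\le C$ for $N\le\bar N$. Since $rm/\bar N\to0$, we have $\ell(N)\to1$ when $N\asymp\bar N$. Furthermore,
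$$\sum_N\Pi(N)\ell(N)\le4\tilde m^4\sum_NN^{-3}e^{-(r-2)\tilde m/N}\le CL^2,\qquad\sum_{N\ge x}\Pi(N)\asymp\frac{m^4}{x^2}\quad(x\ge2\tilde m).$$
Let $D=\max\{1,\sup_N|F(N)|\}$. These bounds and Lemma A.2(b) give
$$\|\tilde f\|^2=\sum_N\Pi(N)\tilde P(\tilde f^2)(N)\le CL^2G,\qquad\|F\|_\Pi^2\le CL^2D^2 .\tag{10}$$

**Step 2: large eigenvalues.** Expand $\tilde f=\sum_\lambda c_\lambda f_\lambda$. Fix $s>1$ with $t\sqrt s<t'$, and put $\Lambda=sN^*/4$. We claim that
$$\sup_{N\ge\bar N/L}\Big|\sum_{\lambda>\Lambda}c_\lambda F_\lambda(N)\Big|\to0 .\tag{11}$$

If $\xi=1/3$, the sum is eventually empty, because all eigenvalues are at most $\frac{16}{27}(\tilde m+1)^3\sim N^*/4$. Otherwise, let $k=\lfloor L\rfloor$. For $\lambda>\Lambda$ and $N\ge\bar N/L$, Lemma A.4(b) and the product formula of Lemma A.3 give
$$F_\lambda(N)^2\le CL\,\frac\lambda\Lambda\le CL\,\frac{f_\lambda(k)^2}{f_\Lambda(k)^2}.$$
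By Cauchy–Schwarz and (5), the square of the sum in (11) is at most $CL\|\tilde f\|^2/f_\Lambda(k)^2$. By (10), Lemma A.3, (7) and (8), this is at most
$$CL^5\exp\{(I(1,1)-I(s,1)+o(1))L\}\to0 .$$

**Step 3: small eigenvalues.** Let $E=\{N\ge4\Lambda\}$. By Lemma A.4(b), $F_\lambda\ge1/2$ on $E$ for all $\lambda\le\Lambda$. Bessel's inequality for the indicator of $E$ gives
$$\sum_{\lambda\le\Lambda}\|F_\lambda\|_\Pi^{-2}\le4/\Pi(E)\le CL^2 .$$
Since $\sum_\lambda c_\lambda^2\|F_\lambda\|_\Pi^2=\|F\|_\Pi^2$, Cauchy–Schwarz and (10) give $\sum_{\lambda\le\Lambda}|c_\lambda|\le CL^2D$.

Put $R=(\log L)^3$ and
$$u(z)=\frac1D\sum_{\lambda\le\Lambda}c_\lambda F_\lambda\Big(\frac{\bar N}{1+z^2}\Big).$$
This function is even and real on $\mathbb R$. By Lemma A.4(c), it is eventually analytic on $|z|\le2R$, with
$$|u(z)|\le CL^2e^{t'|z|}.\tag{12}$$

By (11), $|u|\le C/D$ at the points $\pm\sqrt{\bar N/N-1}$ with $\bar N/L\le N\le\bar N$. In $[-R,R]$, these points have gaps $O(R^2/\sqrt{\bar N})$. By (12), a Taylor polynomial of degree $d=O(R)$ approximates $u$ within $o(1)$ on $[-R,R]$. Markov's inequality bounds the derivative of this polynomial by $d^2/R$ times its supremum. Since $R^3/\sqrt{\bar N}\to0$, we conclude that
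$$\sup_{[-R,R]}|u|\le C/D+o(1).\tag{13}$$

**Step 4: removing the factor $L^2$.** The function $g(z)=\log|u(z)|-t'\operatorname{Im}z$ is subharmonic. Consider either upper quarter of the disc of radius $R$. By (12) and (13), $g\le C\log L$ on its two radii and $g\le CR$ on its arc. The harmonic measure of the arc, seen from $z$, is at most $C|z|^2/R^2$. Hence $g\le C\log L$ on the upper half disc of radius $(\log L)^2$.

In that half disc, the arc has harmonic measure at most $C|z|/(\log L)^2$, and $g\le C$ on the diameter. Therefore $g(z)\le C+C|z|/\log L$. By evenness and Montel's theorem, a subsequence of $u$ converges locally uniformly to an entire function $u_\infty$ with $|u_\infty(z)|\le Ce^{t'|\operatorname{Im}z|}$.

Suppose that $D\to\infty$ along a further subsequence. Then $u_\infty\equiv0$ by (13). Sizes $N>\bar N$ correspond to the segment from $z=0$ to $z=i$, so (11) gives $\sup_{N>\bar N}|F(N)|=o(D)$. Since $|F|\le C$ for $N\le\bar N$, this contradicts the definition of $D$.

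We may therefore assume that $D$ converges, and we set $U=(\lim D)\,u_\infty$. The last claim follows from (11) and $Pf(N)=F(N+2r)/\ell(N+2r)$. ∎

For the lower bounds, let $\mathcal C$ be the compact convex set of pairs $(\omega,\nu)$, where $\omega$ is a probability vector on $\{m,\dots,\bar N\}$ and $|\nu|\le\omega$. Write $\nu(n)=\sum_N\nu_NN/\bar N$ and $\nu P=\sum_N\nu_NP_N$, and likewise for $\omega$. The function
$$X(\omega,\nu)=\sum_k\frac{(\nu P(k))^2}{\omega P(k)},\qquad 0/0=0,$$
is convex and continuous on $\mathcal C$. Call a pair *$(\rho,\delta)$-hard* if
$$g_1:=\nu(n)-\rho\,\omega(n)\ge0,\qquad g_2:=\omega(n)-1/\kappa\ge0,\qquad g_3:=\delta-GX\ge0 .$$

**Lemma A.7.** *Let $\bar N\ge m$ and $\rho,\delta>0$.*

*(a) A $(\rho,\delta)$-hard pair yields $Q_\pm\in\mathbf Q$ with $\pm\theta_2(Q_\pm)\ge\rho$ whose data distributions are within total variation $\sqrt{2GX}\le\sqrt{2\delta}$. Consequently, $\mathcal R\ge\rho(1-\sqrt{2\delta})$.*

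*(b) If no such pair exists, there are $f$ and $\beta\in[0,\rho\kappa/(\kappa-1)]$ such that*
$$|n-Pf(N)|+\frac\delta{4\rho G}P(f^2)(N)\le(\rho-\beta)n+\frac\beta\kappa\qquad(m\le N\le\bar N).\tag{14}$$

*Proof.* (a) Draw $N_g$ from $\omega$. Then draw $V_g\in\{0,1\}$ with
$$\Pr\{V_g=1\mid N_g=N\}=\tfrac12(1\pm\nu_N/\omega_N).$$
Give every unit in the cluster the potential outcomes $(Y(1),Y(0))=(V_g,1-V_g)$, and let $Z_g$ be constant. Then $Q_\pm\in\mathbf Q$ and $\theta_2(Q_\pm)=\pm\nu(n)/\omega(n)$.

Given $(K_g,V_g)_{g\le G}$, the data have the same distribution under both signs. The two distributions of $(K_g,V_g)$ have squared Hellinger distance
$$\sum_k\Big(\sqrt{\omega P+\nu P}-\sqrt{\omega P-\nu P}\Big)^2\le2X .$$
Subadditivity over clusters and Le Cam's two-point bound complete the proof.

(b) The $g_j$ are concave and continuous, and $\max_{\mathcal C}\min_jg_j<0$. By the minimax theorem, some convex combination $\sum_j\alpha_jg_j$ is negative on $\mathcal C$. Evaluating it at $\nu=0$, with $\omega$ the point mass at $\bar N$, gives
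$$\alpha_2(1-1/\kappa)+\alpha_3\delta<\alpha_1\rho .$$
So $\beta=\alpha_2/\alpha_1$ lies in the stated range. With $c=\rho G/\delta$, we also get $g_1+\beta g_2-cX\le0$ on $\mathcal C$. Now
$$-cX=\min_{|f|\le2c}\Big[\frac{\omega P(f^2)}{4c}-\nu Pf\Big].$$
A second application of the minimax theorem gives one $f$ for which
$$g_1+\beta g_2+\frac{\omega P(f^2)}{4c}-\nu Pf\le0\quad\text{on }\mathcal C .$$
Take $\omega$ to be the point mass at $N$ and $\nu=\pm\omega$. ∎

**Lemma A.8.** *Fix $\delta>0$ and $0<\rho<(1-1/\kappa)\operatorname{sech}t$. Along a critical sequence, a $(\rho,\delta)$-hard pair eventually exists.*

*Proof.* Otherwise, (14) holds along a subsequence, on which we may assume that $\beta$ converges. Fix $t'>t$. Lemma A.6 provides a function $U$, and we set $q(z)=1-(1+z^2)U(z)$. Then $q(i)=1$. Dividing (14) by $n$ and passing to the limit gives, for real $z$,
$$|q(z)|\le A^2+B^2z^2,$$
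where $A,B\ge0$, $B^2=\lim\beta/\kappa$ and $A^2+(\kappa-1)B^2=\rho$.

We claim that $1\le(A+B)^2\cosh t'$. This is a Bernstein-type inequality (see Levin, 1964), which we prove directly. By increasing $A$ and $B$ slightly, we may assume that both are positive. Let
$$E_\pm(z)=(A\mp iBz)^2e^{\mp it'z}.$$
On the upper half plane, $|E_-|\le|E_+|$ and $q/E_+$ is bounded and analytic. The Phragmén–Lindelöf principle therefore gives $|q|\le|E_+|$ there.

Suppose that $s:=(E_+(i)+E_-(i))/2<1$. Then
$$\Psi=\frac{E_--sq}{E_+-sq}$$
is bounded and analytic on the upper half plane, with modulus one on $\mathbb R$. Since $\Psi(i)=-1$, the maximum principle forces $\Psi\equiv-1$. But $\Psi(0)=1$. Hence $1\le s\le(A+B)^2\cosh t'$, as claimed.

By Cauchy–Schwarz, $(A+B)^2\le\rho\kappa/(\kappa-1)$. So $\rho\ge(1-1/\kappa)\operatorname{sech}t'$, which is false for $t'$ close to $t$. ∎

### A.2 Proof of Theorems

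**Proof of Theorem 3.1.** Suppose first that $0<t<\infty$. The lower bound follows from Lemmas A.7(a) and A.8 by letting $\delta\downarrow0$ and $\rho\uparrow(1-1/\kappa)\operatorname{sech}t$.

For the upper bound, use the weights $w^*$ and write $\epsilon=\epsilon_G$. By Lemma A.5,
$$E[W_g\mid N_g]=V(N_g)+o(\bar N)$$
uniformly, for a function $V$ with $|V(N)-N|\le\epsilon N$. Let $\bar Y_g^\circ(a)=N_g^{-1}\sum_{i\le N_g}Y_{i,g}(a)$. Given the cluster's characteristics, $K_g$ is independent of $\mathcal M_g$, and the sample mean of the $Y_{i,g}(a)$ is unbiased for $\bar Y^\circ_g(a)$.

Put $\pi_1=\pi$ and $\pi_0=1-\pi$. For $j\in\{0,1\}$, we claim that, uniformly over $\mathbf Q$,
$$\frac1{G\bar N}\sum_gW_g\bar Y_g^{\,j}1\{A_g=a\}=\frac{\pi_a}{\bar N}E\big[V(N_g)\bar Y^\circ_g(a)^j\big]+o_P(1).\tag{15}$$
Indeed, given strata and assignments, the summands are independent. The conditional variance of the left side is $o(1)$, because $\max|w^*|=o(\bar N\sqrt G)$. The conditional mean is a sum over strata of bounded stratum means, each multiplied by the share of clusters in that stratum and arm. By Assumption 2.3, that share is $\pi_a\Pr\{S_g=s\}+o_P(1)$. This proves (15).

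For $j=0$, the leading term in (15) is at least $\pi_a(1-\epsilon)/\kappa$. Hence $\hat\theta_G^{w^*}=(v_1-v_0)/2+o_P(1)$, while $\theta_2=(v_1'-v_0')/2$, where
$$v_a=\frac{E[V(N_g)(2\bar Y^\circ_g(a)-1)]}{E[V(N_g)]},\qquad v_a'=\frac{E[N_g(2\bar Y^\circ_g(a)-1)]}{E[N_g]} .$$

We now compare the two weightings, as in analyses with bounded selection weights (Aronow and Lee, 2013). Since $0\le\bar Y^\circ_g(a)\le1$ and $|V(N)/N-1|\le\epsilon$,
$$(1-\epsilon)(1+v_a')(1-v_a)\le(1+\epsilon)(1-v_a')(1+v_a).$$
Rearranging gives
$$v_a'\le\frac{v_a+\epsilon}{1+\epsilon v_a}\le\epsilon+(1-\epsilon^2)v_a .$$
By symmetry, $|v_a'-(1-\epsilon^2)v_a|\le\epsilon$. Therefore, uniformly over $\mathbf Q$,
$$|\tilde\theta_G-\theta_2|\le\epsilon_G+o_P(1).\tag{16}$$
The loss is bounded, so $\limsup\mathcal R\le\operatorname{sech}t$.

It remains to treat $t\in\{0,\infty\}$. Smaller samples can be simulated from larger ones, so $\mathcal R$ is nonincreasing in $m$. Since $\xi$ is nonincreasing in $m$, we also have $N^*(G,m+1)\le(1+1/m)^3N^*(G,m)$. Fix $t_0\in(0,\infty)$.

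- If $t=\infty$, let $m'\le m$ be the least integer with $N^*(G,m')\ge t_0^2\bar N$.
- If $t=0$, let $m'$ be the least such integer that is at least $m$.

In both cases, $m'\to\infty$ and $N^*(G,m')/\bar N\to t_0^2$. Apply the bounds already proved to $m'$, and let $t_0\to t$. The bound not covered in each case is trivial, since $0\le\mathcal R\le1$. The final assertion of the theorem follows by passing to subsequences. ∎

**Proof of Theorem 3.2.** Part (a) is (16). For (b), we may assume that $\rho>0$. Take $Q_\pm$ from Lemmas A.8 and A.7(a). Under $Q_+$, the interval contains both $\theta_2(Q_+)$ and $\theta_2(Q_-)$ with probability at least $1-2\alpha-\sqrt{2\delta}-o(1)$. Let $\delta\downarrow0$. ∎

**Proof of Theorem 3.3.** For every $G$, we have $\mathcal D\le\mathcal R(G,m,\bar N)$. Taking $G\ge e^m$ gives $N^*=64m^3/27$, so the upper bound follows from Theorem 3.1.

For the lower bound, let $0<t<\infty$ and $0<\rho<(1-1/\kappa)\operatorname{sech}t$. Suppose that, along a subsequence, no pair in $\mathcal C$ has $g_1\ge0$, $g_2\ge0$ and $X=0$. By compactness, we can then choose $G\ge e^m$ so large that no pair is $(\rho,1)$-hard. This contradicts Lemma A.8. So a pair with $X=0$ and $g_1,g_2\ge0$ eventually exists, and Lemma A.7(a) gives $\mathcal D\ge\rho$.

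The case $t=0$ follows because $\mathcal D$ is nonincreasing in $m$. For $t=\infty$, the lower bound is trivial. ∎

**Proof of Theorem 3.4.** (a) Clusters with $N_g<m$ have $W_g=N_g$, so fix $N_g=N\ge m$. Lemma A.2(c), with $h(k)=1\{k>0\}$, gives
$$E[W_g-N]=-(N-2m)P_N(0).$$
Now $P_N(0)\le e^{-m^2/N}$, and $P_N(0)=0$ for $N<2m$. The bias is therefore $o(\bar N/\sqrt G)$.

By (3), the product $P_N(k)(m+j)_j^2/(k+j)_j$ equals $(N+j)_j$ times the probability of overlap $k+j$ when the cluster size is $N+j$ and the sample size is $m+j$. Thus
$$E\big[(m+j)_j^2/(K_g+j)_j\big]\le(N+j)_j .$$
Since $(k+1)^{-2}\le1/(k+2)_2+3/(k+3)_3$, we obtain
$$E[(W_g+1)^2]\le(N+1)(N+2)+3(N+3)^3/m^2 .$$
Together with the bound on the bias, this gives $E[(W_g-N)^2]=o(\bar N^2)$ uniformly.

Conditioning on strata and assignments as before, for $j\in\{0,1\}$,
$$\frac1{G\bar N}\sum_g(W_g-N_g)\bar Y_g^{\,j}1\{A_g=a\}=o_P(G^{-1/2}).$$
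The denominators of $\hat\theta_{2,G}$, divided by $G\bar N$, are at least $\pi_a/\kappa-o_P(1)$. The claim follows.

(b) Suppose that $\sqrt G\,\mathcal R$ is bounded along a subsequence. Apply Lemma A.7 with $\delta=1/8$ and $\rho=C/\sqrt G>2\mathcal R$. No hard pair exists, so (14) gives an $f$ with
$$|n-Pf|\le CG^{-1/2},\qquad P(f^2)\le C\qquad\text{on }\{m,\dots,\bar N\}.$$

Put $\tau=1+m^2/\bar N$. As a rational function of $x$,
$$P_{\bar N/x}(k)=\binom mk(m)_k\Big(\frac x{\bar N}\Big)^k\,\frac{\prod_{i=m}^{2m-k-1}(1-ix/\bar N)}{\prod_{i=0}^{m-1}(1-ix/\bar N)} .$$
Since $m=o(\bar N)$, it follows that $|P_{\bar N/x}(k)|\le e^{C\tau}88^kP_{\bar N}(k)$ for complex $|x|\le88$. The factorial moments satisfy $\sum_kP_{\bar N}(k)(k)_j\le\tau^j$, so $\sum_kP_{\bar N}(k)88^{2k}\le e^{C\tau}$. By Cauchy–Schwarz, the function
$$q(x)=1-x\,Pf(\bar N/x)$$
is analytic and bounded by $e^{C\tau}$ on this disc. Moreover, $q(0)=1$, and $|q|\le CG^{-1/2}$ at the points $x=\bar N/N$ in $[1,2]$.

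Let $d=\lceil C_1\tau\rceil$, with $C_1$ to be chosen. The Taylor polynomial of $q$ of degree $d$ is within $e^{C\tau}44^{-d}$ of $q$ on $[0,2]$. Since $d=o(\bar N)$, we can choose $d+1$ of the points $\bar N/N$ in $[1,2]$ with gaps at least $1/(2d)$. In Lagrange extrapolation from these points to zero, the coefficients have absolute sum at most
$$\sum_{i=0}^d\frac{(4d)^d}{i!\,(d-i)!}=\frac{(8d)^d}{d!}\le22^d .$$
Therefore
$$1\le C\,22^dG^{-1/2}+e^{C\tau}2^{-d}.$$
For large $C_1$, the second term is at most $1/2$. The first tends to zero, because $d=o(\log G)$. This is a contradiction. ∎
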